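# The Optimal Exponent of Nonconvex Gaussian Variational Inference Is Three, With or Without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian variational inference minimizes an expectation that must usually be approximated by simulation. We determine the worst-case exponent of $1/\epsilon$ in the number of model evaluations needed to bring the gradient norm of this objective below $\epsilon$. For the isotropic, mean-field and full-covariance families with a standard normal prior, $\mathcal O(\epsilon^{-3})$ single-datum gradients suffice under a fourth-moment condition and a growth condition. Neither smoothness nor convexity is needed, so Bayesian ReLU networks are covered. Our main result is a lower bound that matches this rate up to logarithmic factors. It holds for every randomized algorithm, on infinitely differentiable models with one datum and $\mathcal O(\log(1/\epsilon))$ weights, even when each query returns all derivatives exactly. On the same models, an exact posterior sample costs fewer than two evaluations on average.

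## 1 Introduction

We study how many evaluations of a model are needed to find an approximate stationary point of the Gaussian variational inference (VI) problem

$$\min_{\theta}\ \mathcal L(\theta):=\frac1n\sum_{i=1}^n\mathbb E_{w\sim q_\theta}[V_i(w)]+\mathrm{KL}\big(q_\theta\,\|\,\mathcal N(0,I_d)\big).\tag{1}$$

Here $q_\theta$ is a Gaussian law on $\mathbb R^d$, and the functions $V_i$ may be nonconvex and nonsmooth. For $V_i(w)=-n\log p(y_i|x_i,w)$, the objective is the negated evidence lower bound. We call $\theta$ *$\epsilon$-stationary* if $\|\nabla\mathcal L(\theta)\|\le\epsilon$.

Problem (1) is a principal application of the MISSO method (Karimi et al., 2022), which samples both the data and the weights. In our convention, the sample complexity given there is $\mathcal O(nL^3/\epsilon^6)$. That analysis assumes $L$-smooth terms and a compact parameter set, while the experiments train unconstrained ReLU networks. For smooth nonconvex models, black-box VI has an $\mathcal O(\epsilon^{-4})$ guarantee (Kim et al., 2023). Other guarantees for smooth models appear in (Domke et al., 2023; Diao et al., 2023). Much effort has also gone into reducing the simulation error, for instance by quasi-Monte Carlo (Buchholz et al., 2018) and control variates (Wang et al., 2024).

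The general theory of stochastic optimization does not say how far such improvements can go. Its $\epsilon^{-3}$ lower bounds (Arjevani et al., 2020; 2023) use adversarial oracle noise and a dimension polynomial in $1/\epsilon$. In VI the oracle is exact. The algorithm chooses where to evaluate the model, and any noise comes from its own integration rule. Results for general nonsmooth objectives (Cutkosky et al., 2023; Kornowski, 2026) do not concern this integrated objective either. We know of no earlier lower bound for (1), valid for all algorithms, that exceeds the Monte Carlo rate $\epsilon^{-2}$.

Our contributions apply to each of the three usual Gaussian families:

- We prove that every randomized algorithm needs $\epsilon^{-3}/\log^{10}(1/\epsilon)$ evaluations in the worst case, for small $\epsilon$. The hard models are infinitely differentiable, with $n=1$ and $d=\mathcal O(\log(1/\epsilon))$. The oracle may return derivatives of all orders.
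- We give an incremental surrogate method that uses $\mathcal O(\epsilon^{-3})$ gradients under moment and growth conditions alone. It combines known variance reduction tools.
- We separate VI from posterior sampling in query complexity.
- For Lipschitz models, we show that the dimension in the lower bound is the smallest possible, up to a factor $\log\log(1/\epsilon)$.

Section 2 presents the method and Section 3 states the results. Section 4 constructs the hard models. Proofs are in Appendix A.

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors, Frobenius for matrix parameters, and the operator norm for higher derivatives. We write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$, and $\varphi_\Sigma$ is the density of $\mathcal N(0,\Sigma)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Incremental Minimization of the Variational Objective

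Let $\theta=(\mu,\Gamma)$ and $q_\theta=\mathcal N(\mu,\Gamma^2)$, where $\Gamma\succ0$ lies in one of three spaces $\mathsf S$.

| Family | $\mathsf S$ | Dimension factor $\kappa$ |
|---|---|---|
| isotropic | multiples of $I$ | $1$ |
| mean-field | diagonal matrices | $\log(ed)$ |
| full-covariance | symmetric matrices | $d$ |

Let $\Pi$ be the orthogonal projection onto $\mathsf S$, and let $\theta^{(0)}=(0,I)$. Write $\mathcal L=\Phi+\mathcal K$, where

$$\mathcal K(\theta)=\tfrac12(\|\theta\|^2-d)-\log\det\Gamma\ \ge\ \tfrac12\|\theta-\theta^{(0)}\|^2\tag{2}$$

is the convex KL term. We make two assumptions.

**H1.** *Each $V_i$ is locally Lipschitz, and its gradient, defined almost everywhere, has polynomial growth.*

**H2.** *There are known numbers $G\ge1$, $\Delta\ge1$ and $\rho\in(\sqrt d,\infty]$ such that $\mathcal L(\theta^{(0)})-\inf\mathcal L\le\Delta$ and*

$$\frac1n\sum_{i=1}^n\mathbb E_{q_\theta}\|\nabla V_i\|^4\le G^4\ \text{ if }\|\theta\|\le\rho,\qquad \mathcal L(\theta)-\inf\mathcal L\ge30\Delta\ \text{ if }\|\theta\|=\rho .$$

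The last condition is void when $\rho=\infty$.

Since $\nabla V_i$ may be discontinuous, we estimate changes of $\nabla\Phi$ by differentiating the Gaussian density. Draw $i$ uniformly and $z\sim\mathcal N(0,I)$, and let $g=\nabla V_i(\mu+\Gamma z)$. For a direction $v=(a,B)\in\mathbb R^d\times\mathsf S$, put

$$\dot z=-\Gamma^{-1}(a+Bz),\qquad \ell=-\langle z,\dot z\rangle-\operatorname{tr}(\Gamma^{-1}B),$$

$$\psi(\theta)=\big(g,\Pi(gz^\top)\big),\qquad \psi'(\theta;v)=\ell\,\psi(\theta)+\big(0,\Pi(g\dot z^\top)\big).\tag{3}$$

Each estimator costs one gradient of one $V_i$. Set $\gamma=1/(2G)$ and $\Theta=\{\theta:\|\theta\|\le\rho,\ \Gamma\succeq\gamma I\}$.

**Lemma 1.** *Under H1 and H2, there is an absolute constant $C_0\ge1$ such that, with $\nu^2=C_0\kappa G^2$, every $\theta\in\Theta$ satisfies*

$$\mathbb E\psi=\nabla\Phi(\theta),\quad \mathbb E\psi'=\nabla^2\Phi(\theta)v,\quad \|\psi\|_2\le\nu,\quad\|\psi'\|_2\le\nu G\|v\|.$$

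---

**Algorithm 1** Incremental surrogate method for Gaussian VI.

1. **Input:** $\alpha\in(0,1]$, $\Lambda>0$ and $K_{\max}$.
2. Let $h_0$ be the average of $\lceil1/\alpha\rceil$ independent copies of $\psi(\theta^{(0)})$.
3. **For** $k=0,\dots,K_{\max}-1$:
   - Let $\theta^{(k+1)}$ minimize $\langle h_k,\theta\rangle+\frac\Lambda2\|\theta-\theta^{(k)}\|^2+\mathcal K(\theta)$ over $\Theta$.
   - Set $\delta_k=\theta^{(k+1)}-\theta^{(k)}$ and draw $t_k$ uniformly from $[0,1]$.
   - With two fresh independent draws, set
   $$h_{k+1}=(1-\alpha)\big(h_k+\psi'(\theta^{(k)}+t_k\delta_k;\delta_k)\big)+\alpha\,\psi(\theta^{(k+1)}).$$
4. **Output** $\hat\theta=\theta^{(K+1)}$, with $K$ uniform on $\{0,\dots,K_{\max}-1\}$.

---

The recursion is the momentum of Cutkosky & Orabona (2019) in its Hessian form (Tran & Cutkosky, 2022). The score-based correction at a random intermediate point comes from policy gradient methods (Shen et al., 2019). The eigenvalue floor follows Domke (2020).

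**Example 1: Lipschitz Log-Likelihoods.** If every $V_i$ is $G$-Lipschitz with $G\ge1$, then $\Phi$ is $G$-Lipschitz. By (2), H2 holds with $\rho=\infty$ and $\Delta=G^2$.

**Example 2: Bayesian ReLU Networks.** Consider a network built from linear, convolutional, ReLU, max-pooling and residual layers, with the cross-entropy loss. On a fixed dataset, $V_i\ge0$ and $\|\nabla V_i(w)\|\le A(1+\|w\|)^p$ for some $A\ge1$ and $p$. By (2), H2 holds with $\Delta=\max\{1,\mathcal L(\theta^{(0)})\}$, $\rho=\sqrt d+8\sqrt\Delta$ and $G=C_pA(1+\rho)^p$.

## 3 Convergence Analysis

**Stationarity measure.** All guarantees concern the gradient of the unconstrained objective (1). The set $\Theta$ is only a device of the algorithm. In the isotropic family, our norm weights the scalar standard deviation by $\sqrt d$. Dropping that weight makes the criterion stricter by at most a factor $\sqrt d$.

**Theorem 1.** *Assume H1 and H2, and let $\epsilon\in(0,1]$. Run Algorithm 1 with*

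$$\alpha=\frac{\epsilon^2}{625\nu^2},\qquad\Lambda=\frac{2\nu G}{\sqrt\alpha},\qquad K_{\max}=\Big\lceil\frac{\Lambda\Delta}{\alpha\nu^2}\Big\rceil .$$

*It uses at most $C\kappa G^3\Delta/\epsilon^3$ single-datum gradients, and $\|\nabla\mathcal L(\hat\theta)\|\le\epsilon$ with probability at least $2/3$. If $\rho=\infty$, then also $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le\epsilon^2$.*

For the lower bound we allow a much stronger oracle. A *query* at any $w\in\mathbb R^d$ returns the exact value and all derivatives of $V$ at $w$. Algorithms may be adaptive and randomized, and their computation is free.

**Theorem 2.** *Fix one of the three families. For every sufficiently small $\epsilon$, there are $d\le C\log(1/\epsilon)$ and a random $V\in C^\infty(\mathbb R^d)$ such that problem (1), with $n=1$ and $V_1=V$, has the following properties.*

1. *Every realization satisfies H1 and H2 with the same constants, and $G,\Delta\le d^{C}$. For the isotropic and mean-field families, moreover, $\sup_w\|\nabla^pV(w)\|\le C_pd^{2p}$ for every $p\ge1$.*
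2. *Any algorithm making at most $\epsilon^{-3}/\log^{10}(1/\epsilon)$ queries returns an $\epsilon$-stationary point with probability at most $\epsilon$.*
3. *An exact sample from the posterior, proportional to $e^{-V(w)-\|w\|^2/2}$, can be drawn with fewer than two queries on average.*

**Sample complexity of Gaussian VI.** On the models of Theorem 2, Algorithm 1 uses $\epsilon^{-3}\log^C(1/\epsilon)$ gradients. The optimal exponent is therefore three. Taking all $V_i$ equal extends the lower bound to every $n$. Thus smoothness, finite-sum structure, quadrature rules, control variates and higher derivatives cannot improve the worst-case exponent.

**The role of the dimension.** In very low dimension, one importance sample can be reused for all parameters.

**Proposition 3.** *If every $V_i$ is $G$-Lipschitz with $G\ge1$, and $\epsilon\le1/2$, then $(2G)^{Cd}\epsilon^{-2}\log(1/\epsilon)$ gradients suffice to find an $\epsilon$-stationary point with probability at least $2/3$.*

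When $G$ is polylogarithmic in $1/\epsilon$ and $d=o(\log(1/\epsilon)/\log\log(1/\epsilon))$, this is $\epsilon^{-2-o(1)}$. The dimension in Theorem 2 is thus nearly minimal for Lipschitz models.

## 4 Construction of the Hard Models

The construction forces an algorithm to solve about $1/\epsilon$ estimation problems one after another, each costing about $1/\epsilon^2$ queries. Fix a small $\epsilon$ and set

$$k=\lceil200\log(1/\epsilon)\rceil,\quad D=3k+1,\quad\eta=\epsilon D^3,\quad T=\lfloor1/(8\eta)\rfloor,\quad\eta'=10^{-6}\eta,\quad\delta=10^{-4}.$$

### 4.1 A Landscape with a Hidden Valley

Write $u=(x^0,x^1,x^2,s)\in(\mathbb R^k)^3\times\mathbb R$, and call the $x^i$ *registers*. Let $v_0=v_1=v_2=0$. Draw the *keys* $v_3,\dots,v_{T+2}$ independently and uniformly from $\{\pm k^{-1/2}\}^k$. They are *separated* if $\|v_i-v_j\|\ge1$ whenever $i\ne j$ and $i\equiv j\pmod 3$. Define

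$$r_j=\|x^{j\bmod3}-v_j\|,\qquad S_j=r_j+r_{j+1}+r_{j+2}.$$

For $1\le j\le T$, let

$$b_j=100\big[(r_j-0.1)_++(r_{j+1}-0.1)_+\big],$$

$$f_j^+=b_j+\eta(S_j-2j),\qquad f_j^-=b_j+\eta(S_{j-1}+2j).$$

Finally, with $F^\pm=\min_jf_j^\pm$, put

$$A=4+\min\{|s|,21\},\quad Q=F^-+\min\{10,100S_0\}-s,\quad F=\min\{A,\max\{F^+,Q\}\}.\tag{4}$$

Segment $j$ of the valley holds two registers near $v_j$ and $v_{j+1}$. It pulls the third toward $v_{j+2}$ with slope only $\eta$. The layer $Q$ slopes backward along the valley, which removes the saddle points where the valley meets the background $A$. Paths with a reversed outer layer go back to Hirsch et al. (1989). Revealing hidden directions one at a time follows Carmon et al. (2020).

**Lemma 2.** *Suppose the keys are separated. Let $\lambda:\mathbb R^D\to[\eta',\infty)$ equal $\eta'$ on $\{\|u\|\le22\}$. If $r_T(u)\ge0.4$, there is a unit vector $e$ such that*

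$$\langle\nabla F(u'),e\rangle+\lambda(u'')\langle u'',e\rangle\le-c\eta$$

*for almost every $u'$ and every $u''$ within distance $\delta$ of $u$.*

### 4.2 Hiding the Landscape in an Integral

Set $h=D^{-1/2}$ and $R=20\sqrt D/\delta$. Choose a smooth $\chi_1:\mathbb R\to[0,1]$ supported in $(-\frac12,\frac12)$, equal to one for $|t|\le\frac12-\frac1{4D}$, with $|\chi_1^{(p)}|\le C_pD^p$. Let $\chi(y)=\prod_l\chi_1(y_l)$ and $a=\frac1{200}\int\chi$, so that $\frac1{400}\le a\le\frac1{200}$.

Given the keys, draw independent signs $\xi_\omega$, $\omega\in\mathbb Z^D$, with means

$$\beta(\omega)=\tfrac1{50}\,\mathbb E\big[F\big((h\omega+Z)/R\big)\mathbf 1\{\|Z\|\le\delta R\}\big],\qquad Z\sim\mathcal N(0,I_D).\tag{5}$$

Since $|F|\le25$, we have $|\beta|\le\frac12$. Define

$$W(y)=\tfrac14\sum_\omega\xi_\omega\,\chi(y/h-\omega).$$

The bumps have disjoint supports, so all derivatives at one point reveal at most one sign. Random signs on disjoint bumps are the classical tool for lower bounds in numerical integration (Bakhvalov, 1959).

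We also need a known confining term. Fix a smooth convex $\phi$ with $\phi=0$ on $(-\infty,0]$ and $\phi'=1$ on $[1,\infty)$. With $\lambda_0=a\eta'/R^2$, let

$$P(y)=\int_0^{\|y\|}\big[\lambda_0t+(1-\lambda_0)\phi(t-22R)\big]\,dt .$$

Then

$$0\preceq\nabla^2P\preceq I,\qquad\|\nabla P(y)-y\|\le22R+1.\tag{6}$$

**Lemma 3.** *With probability at least $1-\epsilon/2$,*

$$\big\|\mathbb E_{\mathcal N(m,\Sigma)}\nabla(W+P)\big\|\ge c\eta/\sqrt D$$

*simultaneously for all $m,\Sigma$ with $\|m\|\le D^3$, $r_T(m/R)\ge0.4$ and $I/4\preceq\Sigma\preceq4I$.*

### 4.3 Controlling the Variational Covariance

We add coordinates $\zeta$ that keep the variational covariance in this range while leaving the mean free. In both cases below, $V(w)=U(w)-\|w\|^2/2$.

*Isotropic and mean-field families.* Take $w=(w',w'')\in\mathbb R^{2D}$, $y=(w'+w'')/\sqrt2$, $\zeta=(w'-w'')/\sqrt2$, and

$$U=W(y)+P(y)+\tfrac12\|\zeta\|^2.\tag{7}$$

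*Full-covariance family.* Take $w=(y,\zeta)\in\mathbb R^D\times\mathbb R$ and

$$U=W(y)+P(y)+\tfrac18(\zeta-\|y\|^2)^2.\tag{8}$$

The last term of (8) is invariant under a group of volume-preserving affine maps that translate $y$.

**Lemma 4.** *Let $\theta$ be $\epsilon$-stationary, and let $\mathcal N(m,\Sigma)$ be the law of $y$ under $q_\theta$. For every realization of the signs,*

$$\|m\|\le CD^2,\qquad I/4\preceq\Sigma\preceq4I,\qquad\big\|\mathbb E_{\mathcal N(m,\Sigma)}\nabla(W+P)\big\|\le C\epsilon D^2 .$$

**Lemma 5.** *If an algorithm makes fewer than $N=(T-3)\lceil\eta^{-2}\rceil$ queries and outputs $m\in\mathbb R^D$, then $r_T(m/R)\ge0.4$ with probability at least $1-\epsilon/2$.*

## 5 Conclusion

Under H1 and H2, the worst-case cost of stationarity in Gaussian VI has exponent three, for smooth and nonsmooth models alike. It can exceed the query cost of exact posterior sampling by a polynomial factor in $1/\epsilon$. Only the exponent of $\epsilon$ is shown to be optimal, not the dependence on $G$, $\Delta$ or $\kappa$. The lower bound is asymptotic and has large constants. It does not exclude faster rates for particular architectures.

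## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. *COLT*, 2020.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Programming*, 2023.
- N. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik MGU*, 1959.
- A. Buchholz, F. Wenzel, S. Mandt. Quasi-Monte Carlo variational inference. *ICML*, 2018.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Programming*, 2020.
- A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
- M. Diao, K. Balasubramanian, S. Chewi, A. Salim. Forward-backward Gaussian variational inference via JKO in the Bures–Wasserstein space. *ICML*, 2023.
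- J. Domke. Provable smoothness guarantees for black-box variational inference. *ICML*, 2020.
- J. Domke, G. Garrigos, R. Gower. Provable convergence guarantees for black-box variational inference. *NeurIPS*, 2023.
- M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
- B. Karimi, H.-T. Wai, E. Moulines, P. Li. MISSO: Minimization by incremental stochastic surrogate optimization for large scale nonconvex and nonsmooth problems. A version appeared in *ALT*, 2022.
- K. Kim, J. Oh, K. Wu, Y.-A. Ma, J. Gardner. On the convergence of black-box variational inference. *NeurIPS*, 2023.
- G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
- Z. Shen, A. Ribeiro, H. Hassani, H. Qian, C. Mi. Hessian aided policy gradient. *ICML*, 2019.
- H. Tran, A. Cutkosky. Better SGD using second-order momentum. *NeurIPS*, 2022.
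- X. Wang, T. Geffner, J. Domke. Joint control variate for faster black-box variational inference. *AISTATS*, 2024.

## A Proofs of the Theoretical Results

### A.1 Proof of Theorem 1

By Lemma 1, $\nabla\Phi$ is $\nu G$-Lipschitz on the convex set $\Theta$. Note that $\nu G\le\Lambda/2$ and $\alpha K_{\max}\ge1$. Put

$$e_k=h_k-\nabla\Phi(\theta^{(k)}),\qquad X_j=\sum_{k<j}\mathbb E\|\delta_k\|^2,\qquad E=K_{\max}\alpha\nu^2 .$$

The choice of $K_{\max}$ gives $\Lambda\Delta\le E\le2\Lambda\Delta$.

*Estimation error.* Given the past, the correction $\psi'$ has mean $\nabla\Phi(\theta^{(k+1)})-\nabla\Phi(\theta^{(k)})$. The two fresh draws are independent, so

$$\mathbb E\|e_{k+1}\|^2\le(1-\alpha)\mathbb E\|e_k\|^2+\nu^2G^2\,\mathbb E\|\delta_k\|^2+\alpha^2\nu^2 .$$

Summing, and using $\mathbb E\|e_0\|^2\le\alpha\nu^2$, we obtain for $j\le K_{\max}$

$$\sum_{k<j}\mathbb E\|e_k\|^2\le\frac{\Lambda^2}4X_j+2E.\tag{9}$$

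*Descent.* Strong convexity of the surrogate gives

$$\langle h_k,\delta_k\rangle+\mathcal K(\theta^{(k+1)})-\mathcal K(\theta^{(k)})\le-\Lambda\|\delta_k\|^2 .$$

Smoothness of $\Phi$ and Young's inequality then yield

$$\mathcal L(\theta^{(k+1)})-\mathcal L(\theta^{(k)})\le-\frac\Lambda2\|\delta_k\|^2+\frac{\|e_k\|^2}\Lambda .$$

Together with (9), this gives

$$\mathbb E\mathcal L(\theta^{(j)})-\inf\mathcal L+\frac\Lambda4X_j\le\Delta+\frac{2E}\Lambda\le5\Delta.\tag{10}$$

*Stationarity.* Let $\mathsf r_k=\nabla\Phi(\theta^{(k+1)})-h_k-\Lambda\delta_k$. By optimality, $\mathsf r_k=\nabla\mathcal L(\theta^{(k+1)})+\mathsf n_k$, with $\mathsf n_k$ in the normal cone of $\Theta$ at $\theta^{(k+1)}$. Since $\|\mathsf r_k\|\le\|e_k\|+\frac32\Lambda\|\delta_k\|$, (9) and (10) imply

$$\mathbb E\|\mathsf r_K\|^2\le\frac{5\Lambda^2X_{K_{\max}}+4E}{K_{\max}}\le104\,\alpha\nu^2\le\frac{\epsilon^2}6 .$$

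*Removing the constraints.* By (10), H2 and Markov's inequality, $\mathbb P(\|\hat\theta\|=\rho)\le1/6$. Outside this event, $\mathsf n_K=(0,-B)$ with $B\in\mathsf S$, $B\succeq0$ and $B\Gamma=\gamma B$.

For every unit vector $x$, Cauchy–Schwarz gives $|\mathbb E[\langle g,x\rangle\langle z,x\rangle]|\le G$. Hence

$$\langle\nabla_\Gamma\mathcal L(\hat\theta),B\rangle\le(G+\gamma-1/\gamma)\operatorname{tr}B\le0 .$$

Thus $\langle\nabla\mathcal L(\hat\theta),\mathsf n_K\rangle\ge0$, and so $\|\nabla\mathcal L(\hat\theta)\|\le\|\mathsf r_K\|$. This proves the claim for $\rho=\infty$, and Markov's inequality gives the claim in probability. The number of gradients is $2K_{\max}+\lceil1/\alpha\rceil\le C\kappa G^3\Delta/\epsilon^3$. $\square$

### A.2 Proof of Theorem 2

*Part 1.* The bumps are disjoint, so $\|\nabla^pW\|\le C_pD^{2p}$. The function $P(y)-\|y\|^2/2$ is quadratic on the ball of radius $22R$. Outside that ball it is radial, and each derivative of its profile is at most $C_pR$. Its derivatives of order $p\ge1$ are therefore at most $C_pR$ everywhere. For (7) we have $V=W+P-\|y\|^2/2$, so the derivative bounds follow and Example 1 applies.

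For (8), (6) gives $P(y)\ge\|y\|^2/4-CD$. Also $(\zeta-\|y\|^2)^2\ge|\zeta|-\|y\|^2-1$. Hence $U(w)\ge\|w\|/8-CD$. Gaussian moment comparison gives $\mathbb E_{q_\theta}\|w\|\ge c\|\theta\|$, so

$$\mathcal L(\theta)=\mathbb E_{q_\theta}U-\log\det\Gamma-\tfrac d2\ \ge\ c\|\theta\|-d\log(1+\|\theta\|)-CD .$$

Moreover $\mathcal L(\theta^{(0)})\le CD^2$ and $\|\nabla V(w)\|\le C(D^2+\|w\|^3)$. We can therefore choose $\Delta$, then $\rho$, then $G$, each polynomial in $D$.

*Part 2.* For small $\epsilon$,

$$N\ge\epsilon^{-3}D^{-9}/10>\epsilon^{-3}/\log^{10}(1/\epsilon).$$

Let $m$ be the mean of $y$ under the output. With probability at least $1-\epsilon$, the conclusions of Lemmas 3 and 5 both hold. On that event, an $\epsilon$-stationary output would satisfy $c\eta/\sqrt D\le C\epsilon D^2$ by Lemmas 3 and 4. Since $\eta=\epsilon D^3$, this is false for large $D$.

*Part 3.* The density proportional to $e^{-(U-W)}$ is known without any query. Draw from it and accept with probability $e^{-W(y)-1/4}$. The accepted draw has the posterior law. Since $|W|\le1/4$, the expected number of trials is at most $e^{1/2}<2$. $\square$

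### A.3 Proof of Proposition 3

By (2), $\mathcal L$ is coercive, and it tends to infinity as $\Gamma$ degenerates. It thus has a minimizer, which satisfies $\mu=-\mathbb Eg$ and $\Gamma-\Gamma^{-1}=-\Pi\,\mathbb E[gz^\top]$. The last matrix has operator norm at most $G$. The minimizer therefore lies in

$$\Theta'=\{\|\mu\|\le G,\ \gamma I\preceq\Gamma\preceq2GI\}.$$

Let $\bar q=\mathcal N(0,8G^2I)$. For $\theta\in\Theta'$ and $w=\mu+\Gamma z$, we have $\|w\|^2\le2G^2+8G^2\|z\|^2$. It follows that $q_\theta/\bar q\le2(6G^2)^d$.

Draw $i$ uniformly and $w\sim\bar q$. The single gradient $\nabla V_i(w)$ yields, for every $\theta\in\Theta'$, the unbiased estimate $(q_\theta/\bar q)(w)\,\psi(\theta)$ of $\nabla\Phi(\theta)$, where $z=\Gamma^{-1}(w-\mu)$. Its second moment is at most $2(6G^2)^d\nu^2$.

On $\Theta'$, $\nabla\mathcal L$ is $(\nu G+1+\gamma^{-2})$-Lipschitz. Hence a fixed net of log-cardinality $Cd^2\log(2dG/\epsilon)$ contains an $\epsilon/2$-stationary point. Apply the median of means to each coordinate at each net point, using the same draws throughout. By Chebyshev's inequality, Hoeffding's inequality and a union bound, the stated number of draws estimates all these gradients within $\epsilon/4$ with probability at least $2/3$. Return the net point whose estimated gradient is smallest. $\square$

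### A.4 Proof of Lemma 1

H1 permits differentiation of $\mathbb EV_i(\mu+\Gamma z)$ under the expectation, so $\mathbb E\psi=\nabla\Phi$. Write this expectation as an integral over $w$ against $q_\theta(w)$, with $z=\Gamma^{-1}(w-\mu)$. At fixed $w$, the derivatives of $z$ and $\log q_\theta$ in the direction $v$ are $\dot z$ and $\ell$. A second differentiation therefore gives $\mathbb E\psi'=\nabla^2\Phi\,v$.

We have $\|\Pi(gz^\top)\|\le\|g\|Y$, where $Y$ is $\|z\|/\sqrt d$, $\max_j|z_j|$ or $\|z\|$ for the three families. In each case $\|Y\|_8\le C\sqrt\kappa$.

The variable $\ell$ is a centered quadratic polynomial in $z$ with variance at most $2\|v\|^2/\gamma^2$. Gaussian hypercontractivity states that $\|f\|_p\le(p-1)\|f\|_2$ for $p\ge2$ and every polynomial $f$ of degree at most two. Applying it to $\ell$ and to $\|\dot z\|^2$ gives $\|\ell\|_8+\|\dot z\|_4\le CG\|v\|$. By Hölder's inequality,

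$$\|\psi\|_2\le G\|1+Y\|_4,\qquad\|\psi'\|_2\le G\big(\|\ell\|_8\|1+Y\|_8+\|\dot z\|_4\big).\qquad\square$$

### A.5 Proof of Lemma 2

For any keys of norm at most one, we have $2\eta T\le1/4$ and $|S_j-S_{j-1}|\le2$. Therefore

$$f_j^\pm\ge b_j-\tfrac14,\qquad|f_j^+-f_j^-|\le1 .\tag{11}$$

All functions in Section 4.1 are $320$-Lipschitz. On the ball $\mathsf B$ of radius $\delta$ around $u$, they stay within $0.04$ of their values at $u$. Conditions below refer to values at $u$ unless $\mathsf B$ is mentioned.

Say that a function *falls at rate $t$ along $e$* if it decreases at rate at least $t$ on every segment in $\mathsf B$ with velocity $e$. This property is preserved by minima and maxima. Let $e_s$ be the unit vector of the coordinate $s$. Let $e_j$ be the unit vector moving register $j\bmod3$ toward $v_j$. If $r_j\ge0.03$, then $r_j$ falls at rate $1/2$ along $e_j$.

It suffices to establish one of two alternatives.

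**(I)** A register, or $s$, has norm at least $0.003$, and $F$ is nonincreasing on $\mathsf B$ along the unit vector moving it toward zero. The expression in the lemma is then at most $-0.002\eta'$.

**(II)** We have $\|u\|\le21$, and $F$ falls at rate $\eta/4$ along a vector of norm at most $402$. Along that vector the second term is at most $22\cdot402\,\eta'<0.01\eta$, and we normalize.

*Case 1: some $\|x^i\|\ge3$, or $|s|\ge20$.* Moving such a register inward decreases all its distances $r_j$, and $F$ is nondecreasing in them. If $s\le-20$, increasing $s$ increases neither $A$ nor $Q$. If $s\ge20$, then $Q<F^+$ on $\mathsf B$, and decreasing $s$ does not increase $A$. In each situation (I) holds.

Exclude Case 1 from now on. Then $\|u\|\le21$, and $|f_j^\pm-b_j|\le0.3$ on $\mathsf B$. Let $b=\min_jb_j$.

*Case 2: $b\ge26$, or both $S_0\ge0.11$ and $s<1$.* In the first situation $F^+>25$ on $\mathsf B$. In the second, $Q\ge9.75-s\ge A$ on $\mathsf B$. Either way, $F=A$ on $\mathsf B$ and $S_0\ge0.11$. Since $S_0=\sum_i\|x^i\|$, the largest register gives (I).

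Exclude Case 2 as well, and let $J=\{j:b_j<27\}$. Only indices in $J$ can attain $F^\pm$ on $\mathsf B$. For $j\in J$ we have $r_j,r_{j+1}<0.37$. By separation, each register is that close to at most one of its keys. Any two segments hold a common register, so $J$ consists of one index or two consecutive indices. Also $T\notin J$.

*Case 3: $b\ge2$.* Here $S_0\ge0.11$, so $s\ge1$ and $Q=F^-+10-s$ on $\mathsf B$. Take

$$e=-e_s+\sum_{i:\ 0.03\le r_i<0.37}e_i .$$

The sum has at most one term per register. For $j\in J$, one of $r_j,r_{j+1}$ is at least $0.11$, so $b_j$ falls at rate $50$. Hence $F^+$, $Q$ and $A$ fall at rates $49$, $48$ and $1$, and (II) holds.

For the remaining cases we construct two unit vectors.

*A vector $e^+$ along which $F^+$ falls at rate $\eta/2$.* Let $j=\min J$. If $r_{j+2}\ge0.03$, take $e_{j+2}$, which works for both $f_j^+$ and $f_{j+1}^+$. Otherwise $b_{j+1}\le b_j$ on $\mathsf B$, so $F^+=f_{j+1}^+$ there. Take $e_{j+3}$, noting that $r_{j+3}\ge1-r_j>0.6$.

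*If $S_0\ge0.11$, a vector $e^-$ along which $F^-$ falls at rate $\eta/2$.* Let $j=\max J$. If $j=1$, move the largest register toward zero. If $j\ge2$ and $r_{j-1}\ge0.03$, take $e_{j-1}$, which works for both $f_j^-$ and $f_{j-1}^-$. Otherwise $F^-=f_{j-1}^-$ on $\mathsf B$. Take $e_{j-2}$, noting that $r_{j-2}\ge1-r_{j+1}>0.6$.

*Case 4: $b<2$ and $Q\le3$.* On $\mathsf B$ we have $F^+<2.4$ and $F=\max\{F^+,Q\}$. The vector $e^++400e_s$ gives (II).

*Case 5: $b<2$ and $Q>3$.* Now $F=\min\{A,Q\}$ on $\mathsf B$.

- If $S_0\ge0.11$, then $s\ge1$, and $e^--\frac\eta4e_s$ gives (II).
- If $0.01\le S_0<0.11$, then $J=\{1\}$. So $Q$ is nondecreasing in the register norms on $\mathsf B$, and the largest register gives (I).
- If $S_0<0.01$, then $3<Q\le1.3-s$. Hence $s<-1$, and increasing $s$ gives (I). $\square$

### A.6 Proof of Lemma 3

For a random key $v$ and any fixed unit vector $v'$, Hoeffding's inequality gives

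$$\mathbb P(\langle v,v'\rangle>1/2)\le e^{-k/8}\le\epsilon^{25}.\tag{12}$$

The keys are thus separated with probability at least $1-T^2\epsilon^{25}$. Condition on such keys. Throughout, $\|m\|\le D^3+1$ and $I/4\preceq\Sigma\preceq4I$. Write

$$\Psi(m,\Sigma)=\mathbb E_{\mathcal N(m,\Sigma)}W=\tfrac14\sum_\omega\xi_\omega p_\omega ,$$

and let $\bar\Psi$ be its mean over the signs.

*Concentration.* Since $\varphi_\Sigma\le1$, we have $0\le p_\omega\le h^D$ and $\sum p_\omega\le1$. Hoeffding's inequality gives

$$\mathbb P(|\Psi-\bar\Psi|>e^{-D})\le2\exp(-D^{D/2}e^{-2D}).$$

Gaussian expectations of functions bounded by one are $C$-Lipschitz in $(m,\Sigma)$ on our range. A net of mesh $e^{-D}$ has at most $e^{CD^3}$ points. So $|\Psi-\bar\Psi|\le Ce^{-D}$ uniformly, with probability at least $1-\epsilon/4$.

*The mean.* For $\Sigma'\succeq I/5$ and any $y$, Poisson summation gives

$$\Big|h^D\sum_\omega\varphi_{\Sigma'}(h\omega-y)-1\Big|\le\sum_{\omega\ne0}e^{-2\pi^2D\|\omega\|^2/5}\le e^{-D}.$$

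Apply this with $\Sigma'=(I+\Sigma^{-1})^{-1}$. The product formula for Gaussian densities then shows, uniformly in $y',y''$, that

$$h^D\sum_\omega\varphi_I(h\omega-y')\,\varphi_\Sigma(h\omega-y'')=\varphi_{I+\Sigma}(y'-y'')\big(1+\mathcal O(e^{-D})\big).$$

Dropping the indicator in (5) changes each mean by at most $e^{-D}$. Take $y''=m-ht$, and integrate against $F(y'/R)\,dy'$ and $\chi(t)\,dt$. This gives

$$\bar\Psi(m,\Sigma)=a\,\mathbb EF(u')+\mathcal O(e^{-D}),\qquad u'=(m-h\mathsf t+Z')/R,$$

where $\mathsf t$ has density proportional to $\chi$, and $Z'\sim\mathcal N(0,I+\Sigma)$ is independent of it.

*Gradients.* Both $\Psi$ and $a\mathbb EF(u')$ are Gaussian convolutions of bounded functions, so their Hessians in $m$ are bounded by $C$. Their difference is $\mathcal O(e^{-D})$. Taylor's formula with step $e^{-D/2}$ shows that their gradients differ by $\mathcal O(e^{-D/2})$ for $\|m\|\le D^3$.

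Also $\nabla P(Ru)=\frac aR\lambda(u)u$ for a function $\lambda$ as in Lemma 2. With $Ru''\sim\mathcal N(m,\Sigma)$ independent of $u'$, we obtain

$$\mathbb E_{\mathcal N(m,\Sigma)}\nabla(W+P)=\frac aR\,\mathbb E\big[\nabla F(u')+\lambda(u'')u''\big]+\mathcal O(e^{-D/2}).$$

Both $u'$ and $u''$ lie within $\delta$ of $m/R$, except with probability at most $2e^{-2D}$. Since $\|\nabla F\|\le320$ and $\|\nabla P(y)\|\le\|y\|$, the exceptional event contributes at most $CD^3e^{-D}$.

Take the inner product with the vector that Lemma 2 provides at $u=m/R$. The norm of the left side is at least $ca\eta/R-Ce^{-D/2}\ge c\eta/\sqrt D$. $\square$

### A.7 Proof of Lemma 4

Let $x$ be a unit eigenvector of $\Sigma$ with eigenvalue $\sigma^2$, and put $\tilde y=\langle x,y-m\rangle$. Gaussian integration by parts gives

$$\mathbb E[\tilde y\,\partial_x(P+W)]=\sigma^2\,\mathbb E\,\partial_x^2P+\mathbb E[W(\tilde y^2/\sigma^2-1)]=\pi\sigma^2+\vartheta,\tag{13}$$

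where $\pi\in[0,1]$ and $|\vartheta|\le1/2$. By (6) and the bound on $\nabla W$,

$$\|\mathbb E\nabla(W+P)-m\|\le CD^2.\tag{14}$$

*Isotropic and mean-field families.* Translating $y$ gives $\|\mathbb E\nabla(W+P)\|\le\epsilon$, so (14) bounds $m$. The matrix $\Sigma$ is diagonal.

In the mean-field family, multiply the standard deviations of $w_l'$ and $w_l''$ by $1+t$. This curve has speed $\sqrt2\sigma$ in parameter space, where $\sigma^2=\Sigma_{ll}$. Differentiating $\mathcal L$ at $t=0$ and using (13),

$$|(1+\pi)\sigma^2-2|\le\tfrac12+\sqrt2\,\epsilon\sigma .$$

Thus $\sigma^2\in[1/4,4]$. In the isotropic family, scale all coordinates together and average over $l$. The same inequality results.

*Full-covariance family.* Let $v(w)=Bw+b$ be an affine field, and push $q_\theta$ forward by $w\mapsto w+tv(w)$. At $t=0$ we have $\dot\mu=B\mu+b$. In an eigenbasis of $\Gamma$, with eigenvalues $\gamma_i$,

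$$\dot\Gamma_{ij}=\frac{B_{ij}\gamma_j^2+B_{ji}\gamma_i^2}{\gamma_i+\gamma_j}.$$

By Cauchy–Schwarz, $\|\dot\Gamma\|^2\le2\|B\Gamma\|^2$. Stationarity therefore implies

$$\big|\mathbb E\langle\nabla U,v\rangle-\operatorname{div}v\big|\le\sqrt2\,\epsilon\,\|v(w)\|_2 .\tag{15}$$

First take $v=(x,2\langle x,y\rangle)$ for any unit vector $x$. This field has zero divergence and annihilates $\zeta-\|y\|^2$. If $\sigma_+^2$ is the largest eigenvalue of $\Sigma$, then (15) gives

$$\|\mathbb E\nabla(W+P)\|\le C\epsilon(1+\|m\|+\sigma_+).\tag{16}$$

With (14), this yields $\|m\|\le CD^2+\sigma_+$.

Next take an eigenvector $x$ and $v=(\tilde yx,\ 2\langle m,x\rangle\tilde y+2\sigma^2)$. Its divergence is one, and the derivative of $\zeta-\|y\|^2$ along it is $2(\sigma^2-\tilde y^2)$. This centered quadratic is uncorrelated with every affine function of $w$. The last term of (8) therefore contributes

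$$\tfrac12\operatorname{Cov}(\|y-m\|^2,\tilde y^2)=\sigma^4$$

to $\mathbb E\langle\nabla U,v\rangle$. By (13) and (15),

$$|\sigma^4+\pi\sigma^2-1|\le\tfrac12+C\epsilon\big(\sigma(1+\|m\|)+\sigma^2\big).$$

For $\sigma=\sigma_+$, this forces $\sigma_+\le2$, and hence $\|m\|\le CD^2$. The right side is then $\frac12+o(1)$ for every eigenvalue, which forces $\sigma^2\ge1/4$. Finally, (16) gives the gradient bound. $\square$

### A.8 Proof of Lemma 5

*Locality.* At a given point, deleting from both minima $F^\pm$ any indices with $b_j\ge27$ leaves $F$ unchanged. Indeed, if $F^+\ge25$, then $F=A$ before and after the deletion. If $F^+<25$, then $F^-<26$ by (11), so both minima are attained at indices with $b_j<27$.

A query falls in a cell $\omega$, defined by $y/h\in\omega+[-\frac12,\frac12)^D$. Its answer is a known function of the query point and $\xi_\omega$. We may therefore give the algorithm $\xi_\omega$ itself. Treat the output $m$ as one further query.

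Say that $\omega$ *touches* key $j$ if $r_j(h\omega/R)\le0.45$. If it does not, then $r_j>0.4$ at every point used in (5). Segments $j-1$ and $j$ can then be deleted when computing $\beta(\omega)$.

Two unit vectors within $0.45$ of one point have inner product greater than $1/2$. By (12), a cell chosen independently of $v_j$, $j\ge3$, touches it with probability at most $\epsilon^{25}$.

*Reference experiments.* Let $\tau_l$ be the index of the first query touching a key of index at least $l$. Put $N_0=\lceil\eta^{-2}\rceil$. For $3\le l<T$, consider the event

$$E_l=\{\tau_{l+1}\le\min(N,\tau_l+N_0)\}.$$

Define $\beta_l$ as in (5), after deleting all segments $j\ge l$ and replacing $v_{l+1}$ by zero. Then $\beta_l$ depends only on $v_0,\dots,v_l$. Locality, which also applies to the modified landscape, gives two facts:

- If $\omega$ touches no key of index at least $l$, then $\beta(\omega)=\beta_l(\omega)$.
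- If $\omega$ touches no key of index at least $l+1$, then $|\beta(\omega)-\beta_l(\omega)|\le\eta/50$. This is because $v_{l+1}$ then enters only through the term $\eta r_{l+1}$ of $f_{l-1}^+$.

Let $\mathbb P_l$ be the experiment with the same law of the keys and with sign means $\beta_l$. Under $\mathbb P_l$, the queries are independent of the keys after $v_l$. Hence $\mathbb P_l(E_l)\le NT\epsilon^{25}$.

*Change of measure.* The event $E_l$ is determined by the keys, the algorithm's randomness, and the answers strictly before query $\min(N,\tau_l+N_0,\tau_{l+1})$. Let $\mathcal R$ be the likelihood ratio of the true experiment to $\mathbb P_l$ for these data.

Queries before $\tau_l$, and queries in previously visited cells, contribute the factor one. There are at most $N_0$ other factors. Under $\mathbb P_l$, each has conditional second moment

$$1+\frac{(\beta-\beta_l)^2}{1-\beta_l^2}\le1+\frac{\eta^2}{1000}.$$

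Hence $\mathbb E_l\mathcal R^2\le2$, and Cauchy–Schwarz gives $\mathbb P(E_l)\le(2NT\epsilon^{25})^{1/2}$. Since $T\le\epsilon^{-1}$ and $N\le\epsilon^{-3}$, no $E_l$ occurs with probability at least $1-\epsilon/2$.

On that event, $\tau_T\le N$ would imply $\tau_{l+1}>\tau_l+N_0$ for all $3\le l<T$. This would give $\tau_T>(T-3)N_0=N$, a contradiction. So the cell of the output does not touch key $T$. Its center is within $1/2$ of $m$, and therefore $r_T(m/R)\ge0.45-1/(2R)\ge0.4$. $\square$
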